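# Variable selection from ranks alone

Claude

*Autonomous unpublished manuscript*

This note studies how many observations are needed to find the $s$ active variables among $d$ in a linear model when only the ranks of the responses are used. The errors have finite variance and the noise-to-signal ratio is at most a bounded $\sigma$. For normal predictors of any dimension and covariance, we convert $n$ ranks into $(1-\delta)n$ observations that imitate a normal linear model with noise level at most $(1+\delta)\sigma+O(1/n)$. Scale-invariant guarantees that hold with probability tending to one in that model therefore carry over to ranks. For $s\to\infty$ and $s\le d^{1-c}$, we then find a sharp sample-size threshold at high signal-to-noise ratio, attained by exhaustive search. Without noise, and for normalized coefficients of size at least $(16s)^{-1/2}$, it equals $s\log d/\log(s\log d)$ for all sub-Gaussian designs with bounded one- and two-dimensional marginal densities. Finally, for independent normal predictors, $\sigma\le1$ and $n\ge Cs\log d$, a polynomial-time method selects coefficients of order $\sigma\sqrt{\log d/n}+\sqrt{\sigma\log d}/n+\sqrt s\log d/n^2$. Under normal errors, no method based on ranks can improve this order.

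KEY WORDS: Minimax rate; Normal scores; Sharp threshold; Support recovery; Transformation model.

AMS MATHEMATICS SUBJECT CLASSIFICATION CODES: 62J07; 62G30; 62C20.

## 1 Introduction

Ranks have become a common tool for making variable selection robust. Johnson and Peng [1] penalized Jaeckel's dispersion function and proved the oracle property for a fixed number of predictors. Their estimator ranks the residuals, so it still needs the numerical responses. We ask what selection can achieve from the ranks of the responses alone. Consider the model

$$y_i=g(y_i^*),\qquad y_i^*=\beta'x_i+\sigma_0\varepsilon_i,\qquad (i=1,\dots,n),\tag{1}$$

where $g$ is unknown and strictly increasing, and the rows $x_i'$ of the $n\times d$ matrix $X$ are independent and identically distributed. The errors are independent of $X$ and of each other, with a fixed unknown distribution $F$ of mean zero and variance one. A *rank procedure* is a possibly randomized function of $X$ and the vector $R$ of ranks of $y_1,\dots,y_n$. The ranks do not depend on $g$, and they identify $(\beta,\sigma_0)$ only up to scale.

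In fixed dimension and at a fixed noise level, rank inference for this model is well developed [2–5]. When $\beta$ has $s$ non-zero entries and $d$ is large, lasso-type methods are available for an unknown link [6–9]. Their guarantees ask for about $s\log d$ observations, and their error bounds are of order $(s\log d/n)^{1/2}$ even when $\sigma_0=0$. Limits on selection have been derived for numerical and binary responses [10–13]. For noiseless rankings, Cover [14] counted the orderings that a linear function can induce, and simulations in [15] indicate an estimation error of order $n^{-2}$ in fixed dimension. We know of no earlier determination of the limits of selection from ranks when the noise is small.

In this note, we show that with normal predictors the ranks can stand in for responses measured to relative precision $1/n$. One consequence is that, without noise and with coefficients of comparable size, far fewer than $s\log d$ ranks suffice. When $d=s^\gamma$ with $\gamma>1$, the threshold is $\gamma s$. In larger samples with independent normal predictors, noiseless ranks give an estimation error of order $s\log d/n^2$.

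Section 2 states the results and Section 3 describes the procedures. Section 4 compares ranks with numerical responses, and Section 5 lists what remains open.

## 2 Main results

We begin with a reduction that needs no sparsity. Let $Q_{m,\beta,\tau}$ denote the law of $m$ independent observations from the normal linear model $y=\beta'x+\tau\xi$, where $x\sim N(0,\Sigma)$ and $\xi\sim N(0,1)$ are independent. A set of data sets is *scale invariant* if it is closed under multiplying the response vector by a positive number.

**THEOREM 2.1** *Fix $\delta\in(0,1)$, and let $m=\lceil(1-\delta)n\rceil$. Let $x_i\sim N(0,\Sigma)$, $\beta'\Sigma\beta=1$ and $0\le\sigma_0\le\sigma$, where $d,\Sigma,\beta,\sigma_0,\sigma$ may vary arbitrarily with $n$ and $\sigma$ is bounded. There are a constant $C_\delta$ and a randomized polynomial-time map from $(X,R)$ to a data set $(\tilde X,\tilde y)$ of size $m$, depending only on $(n,\delta,\sigma)$, with the following property. For any measurable scale-invariant sets $E_n$,*

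$$\sup_{0<\tau\le(1+\delta)\sigma+C_\delta/n}Q_{m,\beta,\tau}(E_n)\to0\qquad\text{implies}\qquad\Pr\{(\tilde X,\tilde y)\in E_n\}\to0 .$$

*Remark 1.* One may take $E_n$ to be the event that a given method selects the wrong model. The method can be the lasso, scad or best subsets, applied after dividing the response by its norm. The theorem transfers statements whose probability tends to one, and does not transfer limit distributions.

We now turn to selection. From here on $\|\beta\|=1$ in the Euclidean norm, and $S=\{j:\beta_j\ne0\}$. Let $\Theta$ be the set of pairs $(\beta,\sigma_0)$ with

$$|S|=s,\qquad \min_{j\in S}|\beta_j|\ge b,\qquad 0\le\sigma_0\le\sigma .$$

Write

$$\ell=s\log d,\qquad t=b\sqrt s,\qquad \nu=\frac{t}{\sigma+1/\ell}.$$

Limits are taken along sequences that satisfy the following conditions for fixed $c_0\in(0,1)$ and $K>0$:

(i) $s\to\infty$ and $s\le d^{1-c_0}$;

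(ii) $E\exp(v'x_1)\le\exp(K\|v\|^2)$ for all $v$, and for every orthonormal pair $v_1,v_2$, both $v_1'x_1$ and $(v_1'x_1,v_2'x_1)$ have densities bounded by $K$.

Condition (ii) holds for independent centred predictors that are uniformly sub-Gaussian and have uniformly bounded densities [16]. It also holds for their images under matrices with singular values bounded away from zero and infinity. Procedures may use $s,b,\sigma$ and $K$.

**THEOREM 2.2** *Assume (i), (ii), $t\le1/4$ and $\nu\to\infty$. Fix $\delta\in(0,1)$ and put*

$$n^*=s+\frac{s\log(d/s)}{\log\nu}.$$

*(a) Suppose that the predictors are normal, or that $b/(\sigma+1/n^*)\to\infty$. If $n\ge(1+\delta)n^*$, some rank procedure satisfies $\inf_\Theta\Pr(\hat S=S)\to1$.*

*(b) Suppose that $F$ has a bounded density. If $n\le(1-\delta)n^*$, every rank procedure satisfies $\inf_\Theta\Pr(\hat S=S)\to0$. When $\sigma\ge1/\ell$, the same is true of procedures that observe $y^*$.*

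*Remark 2.* Let $\sigma=0$ and let $t\in(0,1/4]$ be constant. Then $bn^*\to\infty$, so the threshold is sharp for every design satisfying (ii), and

$$n^*\sim\frac{s\log d}{\log(s\log d)}.$$

The counting bound $n!\ge\binom ds$ misses the term $s$ in $n^*$. That term is the cost of the unknown coefficient values.

Theorem 2.2 concerns samples of size $o(\ell)$. The next theorem treats larger samples.

**THEOREM 2.3** *Assume (i), $x_i\sim N(0,I)$ and $\sigma\le1$. Put*

$$r_n=\sigma\sqrt{\frac\ell n}+\frac{\sqrt{\sigma\ell}}{n}+\frac{\ell}{n^2}.$$

*There are constants $c,C>0$, depending only on $c_0$, such that the following hold.*

*(a) If $n\ge C\ell$, a polynomial-time rank procedure returns $\hat\beta$ with $\inf_\Theta\Pr(\|\hat\beta-\beta\|\le Cr_n)\to1$, for any $b\ge0$. If also $t\ge Cr_n$, its support $\hat S$ satisfies $\inf_\Theta\Pr(\hat S=S)\to1$.*

*(b) If $F$ is normal and $0<t\le\min(cr_n,1/4)$, then for large $s$ all rank procedures satisfy*

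$$\sup_\Theta\Pr(\hat S\ne S)\ge\tfrac12,\qquad\sup_\Theta\Pr(\|\hat\beta-\beta\|\ge t/4)\ge\tfrac12 .$$

*Remark 3.* Take independent normal predictors, normal errors, $\sigma\le1$ and $t\le1/4$. Solving $r_n\asymp t$ gives

$$n\asymp\frac{\sigma^2\log d}{b^2}+\frac{\sqrt{\sigma\log d}}{b}+\Big(\frac{\sqrt s\log d}{b}\Big)^{1/2}.\tag{2}$$

If $\nu$ is bounded, (2) is at least a constant multiple of $\ell$. By Theorem 2.3 it is then the order of the required sample size. If $\nu\to\infty$, Theorem 2.2 applies. Every sequence has a subsequence of one of these two kinds.

*Remark 4.* The term $C_\delta/n$ in Theorem 2.1 cannot be replaced by $o(1/n)$. Otherwise, for $\sigma=0$ and $n$ a large multiple of $\ell$, the square-root lasso on the converted data would have error $o(r_n)$. This contradicts Theorem 2.3(b).

The proofs are in Appendices A–C.

## 3 Implementation

*Conversion.* Let $a_i$ be the expectation of the $R_i$th order statistic of $n$ standard normal variables. We construct from the ranks an $n\times N$ matrix $U$ with orthonormal columns and a vector $f\in\mathbb R^N$.

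If $\sigma>n^{-1/4}$, take $N=n$, $U=I$ and $f=a$.

If $\sigma\le n^{-1/4}$, consider the observations with ranks between $\delta n/8$ and $(1-\delta/8)n$. Cut them into as many slices of $L=\lceil8/\delta\rceil$ consecutive ranks as possible. Let $P$ project onto the vectors that sum to zero within each slice and vanish outside the slices. Put $N=1+\operatorname{rank}P$ and $\bar a=(I-P)a$. The first column of $U$ is

$$u=\sqrt{N/n}\ \frac{\bar a}{\|\bar a\|}+\sqrt{1-N/n}\ \frac{\mathbf 1}{\sqrt n},$$

and the other columns are an orthonormal basis of the range of $P$. The columns are orthonormal because $P\mathbf 1=0$ and $\mathbf 1'a=0$. Take $f=(1,0,\dots,0)'$.

In both cases $N\ge(1-\delta/2)n$ for large $n$. Draw a uniformly distributed $N\times N$ orthogonal matrix $O$, and let $(\tilde X,\tilde y)$ be the first $m$ rows of $(OU'X,\,Of)$.

Without noise, normal scores reproduce $y^*$ only to a precision of about $n^{-1/2}$. Differences within slices remove this error. Slicing comes from inverse regression [17, 18], and discarding rows after a rotation is the device of the finite de Finetti theorems [19].

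*Subset search.* For Theorem 2.2(a) with normal predictors, choose the $s$ variables with the smallest residual sum of squares on the converted data. For other designs, let $\mathcal C$ be the closed cone of vectors in $\mathbb R^n$ ordered like $y$. Select the support of any

$$\hat\beta\in\arg\min\{\operatorname{dist}(X\gamma,\mathcal C):\ \|\gamma\|=1,\ \gamma\text{ has at most }s\text{ non-zero entries}\}.\tag{3}$$

This is a best-subsets form of Kruskal's monotone regression [20].

*Refinement.* Let $\mathcal T$ keep the $s$ largest entries of a vector in absolute value, and then rescale it to unit length. For Theorem 2.3, convert half of the sample with $\delta=1/2$. Fit the square-root lasso [21] to half of the converted data, obtaining $\check\beta$. As in [22], use the other half $(\tilde X_2,\tilde y_2)$, of size $m_0$, to form

$$v=\mathcal T\{\check\beta+m_0^{-1}\tilde X_2'(\tilde y_2-\tilde X_2\check\beta)\}.\tag{4}$$

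Put $\eta_0=C_0(\sigma+1/n)\sqrt{\log d/n}$, and let $J\ge0$ be the least integer with $2^{-J}\eta_0\le Ar_n/\sqrt s$. For $j=J,\dots,1$, set

$$\eta=2^{j-J}\eta_0,\quad h=100(\sqrt s\,\eta+\sigma),\quad m_j=\Big\lceil\frac{C_1h^2j\log d}{\eta^2}\Big\rceil,\quad n_j=\Big\lceil\frac{C_2\sqrt{hj\log d}}{\eta}\Big\rceil .$$

Take $n_j$ unused observations, and sort their fitted values $v'x_i$ into $\lfloor2/h\rfloor$ disjoint bins of width $h$ in $[-1,1]$. In each of the first $m_j$ bins that hold at least two observations, take the two smallest indices $i<k$. Update

$$v\leftarrow\mathcal T\Big\{v+\frac{h}{4m_j}\sum_{(i,k)}(I-vv')(x_i-x_k)\operatorname{sgn}(R_i-R_k)\Big\}.\tag{5}$$

If there are too few such bins, leave $v$ unchanged. The final $v$ is $\hat\beta$. The absolute constants $C_0,C_1,C_2,A$ are chosen large, in that order. The iteration resembles one-bit sensing with adaptive thresholds [23], with near-ties in the sample taking the place of designed thresholds.

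## 4 Comparison with numerical responses

Let the predictors be normal and satisfy (ii), and let $F$ have a bounded density. Suppose that $d=s^\gamma$, $\sigma=s^{-\alpha}$ and $t=1/4$, with $\gamma>1$ and $\alpha>0$. Theorem 2.2 gives

$$\frac{n^*}{s}\to1+\frac{\gamma-1}{\min(\alpha,1)}.$$

For $\alpha\le1$, knowing both the link and the numerical responses saves no observations to first order. For $\alpha>1$ the threshold for ranks stays at $\gamma s$. By contrast, $s+1$ noiseless numerical responses suffice, because $X\beta$ then almost surely lies in the span of no other $s$ columns.

Table 1 gives the large-sample picture. Its first row is the familiar order for numerical responses [10, 22].

Table 1. Order of the smallest coefficient that can be selected from ranks, in the setting of Theorem 2.3 with normal errors and $n\ge C\ell$.

| Noise level | Smallest coefficient |
|---|---|
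| $1/n\le\sigma\le1$ | $\sigma\sqrt{\log d/n}$ |
| $\ell/n^2\le\sigma\le1/n$ | $\sqrt{\sigma\log d}\,/n$ |
| $\sigma\le\ell/n^2$ | $\sqrt s\,\log d/n^2$ |

## 5 Remarks

For normal predictors and errors, our results locate the noise level, about $1/n$, below which ranks begin to limit variable selection. Several questions remain open. The procedures for Theorem 2.2 search over all subsets, and we do not know whether $n^*$ can be reached in polynomial time. Theorem 2.3 is sharp only up to constants and assumes independent normal predictors. The selection procedures use $s$, and the conversion uses an upper bound on the noise level.

## Appendix A: Proof of Theorem 2.1

Put $z=X\beta\sim N(0,I_n)$ and $w=U'z$, and let $\theta$ be the angle between $w$ and $f$. We first show that

$$\|w\|^2=N+O_p(\sqrt n),\qquad\Pr\{0<\theta<\pi/2,\ \tan\theta\le(1+\delta/2)\sigma+C/n\}\to1,\tag{A1}$$

where $C$ depends only on $\delta$. Clearly $\theta>0$ almost surely.

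We use the fact that the variances of the $n$ standard normal order statistics sum to $O(\log\log n)$. Indeed, this sum is at most $n$ times the expected squared quadratic Wasserstein distance between the empirical and true distributions. The latter is $O(\log\log n/n)$ [24]. Let $G$ be the distribution function of $y_1^*$, which has a smooth positive density.

*The case $\sigma\le n^{-1/4}$.* With probability tending to one, every sliced observation has $G(y_i^*)\in[\delta/16,1-\delta/16]$. By Chebyshev's inequality, this quantile range lies in $[-M,M]$ with $M=(32/\delta)^{1/2}$. On that interval $G'\ge\frac34\Phi'(M+2)$.

The sum of squares within a slice is at most $L^2$ times the sum of its squared spacings. The squared spacings of $n$ uniform variables sum to $\{2+o_p(1)\}/n$. Hence $\|Py^*\|^2\le C/n$ with probability tending to one, and on that event

$$\|Pz\|\le\|Py^*\|+\sigma\|\varepsilon\|\le Cn^{-1/2}+\sigma\sqrt n\,\{1+o_p(1)\}.\tag{A2}$$

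Let $z^*$ be the rearrangement of $z$ in the order of $y^*$. The rearrangement inequality gives $\|z^*-y^*\|\le\|z-y^*\|$, so $\|z-z^*\|\le2\sigma\|\varepsilon\|$. Also $\|z^*-a\|^2=O_p(\log\log n)$. Therefore

$$\|z-\bar a\|\le\|z-a\|+\|Pz\|=O_p(n^{1/4}).$$

Since $\|z\|=\sqrt n+O_p(1)$, the angle between $z$ and $\bar a$ is $O_p(n^{-1/4})$. Thus $\bar a'z/\|\bar a\|=\sqrt n+O_p(1)$ and $u'z=\sqrt N+O_p(1)$.

Now $\|w\|^2=(u'z)^2+\|Pz\|^2$ and $\tan\theta=\|Pz\|/u'z$. Because $\sqrt{n/N}\le(1-\delta/2)^{-1/2}<1+\delta/2$, (A2) gives (A1).

*The case $\sigma>n^{-1/4}$.* Here $w=z$, so the first part of (A1) is immediate. Put $\psi=\Phi^{-1}\circ G$ and $\rho=E\{z_1\psi(y_1^*)\}$. Apply Gaussian integration by parts, first in $z_1$ and then in the standard normal variable $\psi(y_1^*)$. Together with the Jensen and Cauchy–Schwarz inequalities, this gives

$$\rho=E\psi'(y_1^*)\ge\frac1{E\{1/\psi'(y_1^*)\}}=\frac1{E\{y_1^*\psi(y_1^*)\}}\ge(1+\sigma^2)^{-1/2}.$$

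This is the Chernoff–Savage inequality, by the argument of Gastwirth and Wolff [25].

Let $\zeta_i=z_i-\rho\psi(y_i^*)$. Then $E\zeta_i^2=1-\rho^2\le\sigma^2/(1+\sigma^2)$, and

$$|\zeta_i|/\sigma\le|\varepsilon_i|+|V_i|+\sigma|\psi(y_i^*)|,\qquad V_i=\{y_i^*-\psi(y_i^*)\}/\sigma .$$

The pair $(y_i^*,\psi(y_i^*))$ is the monotone coupling of the marginals of $(y_i^*,z_i)$, so it minimizes the mean of every convex function of the difference. Hence $E(V_i^2-M)_+\le E(\varepsilon_i^2-M)_+$ for all $M$. It follows that $\zeta_1^2/\sigma^2$ is uniformly integrable, and the weak law gives $\|\zeta\|^2/n\le\sigma^2/(1+\sigma^2)+o_p(\sigma^2)$.

The $\psi(y_i^*)$ are independent standard normal variables with ranks $R$, so $\|\psi(y^*)-a\|^2=O_p(\log\log n)=o_p(n\sigma^2)$. Consequently

$$\sin\theta\le\frac{\|z-\rho a\|}{\|z\|}\le\frac{\sigma}{\sqrt{1+\sigma^2}}+o_p(\sigma).$$

Since $\sigma$ is bounded, the middle ratio is below one with probability tending to one. Then $\theta$ is acute and $\tan\theta\le\sigma\{1+o_p(1)\}$. This proves (A1).

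*The law of the converted data.* Write $X=z\beta'\Sigma+X^\perp$. The matrix $X^\perp$ has independent centred normal rows and is independent of $(z,\varepsilon)$. Condition on $(z,\varepsilon)$, with $0<\theta<\pi/2$. Then $OU'X^\perp$ is independent of $O$ and has independent rows with the same law as those of $X^\perp$.

Put $\kappa=\|w\|/\sqrt N$ and $\tau=\kappa\tan\theta$. The vector $f$ is a positive multiple of $w+e$, where $e\perp w$ and $\|e\|=\tau\sqrt N$. The $N\times2$ matrix $(Ow/\kappa,\,Oe/\tau)$ has the law of a standard normal matrix $\Gamma$ conditioned on $\Gamma'\Gamma=NI_2$.

Let $\Gamma_1$ denote the first $m$ rows. Their conditional density, relative to the standard normal law, is $p_{N-m}(NI_2-\Gamma_1'\Gamma_1)/p_N(NI_2)$, where

$$p_k(W)=\frac{(\det W)^{(k-3)/2}e^{-\operatorname{tr}W/2}}{4\pi(k-2)!}$$

is the Wishart density on positive definite $2\times2$ matrices. Its maximum is at $(k-3)I_2$. Stirling's formula gives $\sup p_k\asymp k^{-3/2}$ and $p_N(NI_2)\asymp N^{-3/2}$. Since $N-m\ge\delta n/3$ for large $n$, the relative density is at most a constant $C$.

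Thus, after rescaling the response, the conditional law of $(\tilde X,\tilde y)$ is at most $C$ times a law that differs from $Q_{m,\beta,\tau}$ only in that each $\beta'x_i$ has variance $\kappa^2$. The Cauchy–Schwarz inequality gives, for $\kappa^2<2$,

$$\Pr\{(\tilde X,\tilde y)\in E_n\mid z,\varepsilon\}\le C\{1-(\kappa^2-1)^2\}^{-m/4}\,Q_{m,\beta,\tau}(E_n)^{1/2}.$$

By (A1), the middle factor is $O_p(1)$, and $\tau\le(1+\delta)\sigma+C_\delta/n$ with probability tending to one. So the conditional probability tends to zero in probability. Bounded convergence completes the proof. ∎

## Appendix B: Proof of Theorem 2.2

Write $\Lambda=\log(d/s)\ge c_0\log d$ and $\tau=\sigma+1/n$. Constants may depend on $c_0,K,\delta$ and $F$. The ranks determine the ranks of every subsample, so each part need only be proved for one value of $n$.

Both values used below satisfy $c\ell/\log\nu\le n=o(\ell)$. Hence, for large $s$,

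$$c\nu/\log\nu\le t/\tau\le\nu .\tag{B1}$$

**Part (a).** Take $n=\lceil(1+\delta)n^*\rceil$, and put $\omega=c_0\delta/10$. In both cases we shall prove, for some $m\ge(1+\delta/2)n^*$, that the failure probability is controlled by

$$\Psi=\sum_{k=1}^s\binom sk\binom dk\,d^{\omega k}\,(1+ckb^2/\tau^2)^{-(m-s)/2}.\tag{B2}$$

We first check that $\Psi\to0$ for any fixed $c>0$. Let $\nu_1^2=ct^2/\tau^2$, so that $\log\nu_1\sim\log\nu$ by (B1). The function

$$q(x)=\frac{\log(1+x\nu_1^2)}{x\log\nu_1^2}$$

is decreasing, with $q(1)\ge1$ and $q(c_0/4)\to4/c_0$. For large $s$, the last factor in (B2) is at most $\exp\{-(1+\delta/3)k\Lambda q(k/s)\}$.

If $k\ge c_0s/4$, the product of the binomial coefficients is at most $\exp\{k\Lambda+O(k)\}$. If $k<c_0s/4$, that product is at most $d^{2k}$, while the last factor is at most $d^{-4k}$. In both ranges the $k$th term is at most $e^{-\delta k\Lambda/5}$ for large $s$. Thus $\Psi\to0$.

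*Normal predictors.* By (ii), the eigenvalues of $\Sigma$ are bounded away from zero and infinity. Rescale $(\beta,\sigma_0)$ and apply Theorem 2.1 with $\delta/4$. It then suffices to analyse best subsets in the normal linear model, with $m\ge(1+\delta/2)n^*$ observations and any noise level $\tau_1\le C\tau$. We follow the pairwise comparison of [10, 11].

Let $|T|=s$ and $k=|S\setminus T|\ge1$. Let $\Pi_T$ project onto the span of the columns in $T$, and put $\lambda=\|(I-\Pi_T)X\beta\|/\tau_1$. Since $\Pi_T-\Pi_S\preceq\Pi_T-\Pi_{S\cap T}$,

$$(\mathrm{RSS}_T-\mathrm{RSS}_S)/\tau_1^2\ge\lambda^2+2\lambda Z-Y,$$

where, given $X$, $Z\sim N(0,1)$ and $Y\sim\chi_k^2$. The conditional probability that this is non-positive is at most

$$e^{-\lambda^2/32}+2^{k/2}e^{-\lambda^2/8}\le3^ke^{-\lambda^2/32}.$$

The variable $\tau_1^2\lambda^2$ is distributed as $\operatorname{var}(\beta'x\mid x_T)\,\chi^2_{m-s}$, and this conditional variance is at least $ckb^2$. Averaging over $X$ and summing over $T$ bounds the failure probability by $\Psi$.

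*General predictors.* Now $b/\tau\to\infty$. Put $B_k=(1+k\log d/n)^{1/2}$. For a fixed set of $s\le n$ columns, the operator norm exceeds $C\sqrt{n+x}$ with probability at most $2e^{-x}$ [26]. A union bound shows that, with probability tending to one, $\|X_T\|_{\rm op}\le CB_k\sqrt n$ for all $T$ with $|T|=s$, where $k=|S\setminus T|\ge0$. We work on this event, intersected with $\{\|\varepsilon\|\le2\sqrt n\}$.

Since $y^*\in\mathcal C$, the minimum in (3) is at most $2\tau\sqrt n$. If selection fails, $\hat\beta$ is supported in a set $T$ of size $s$ with $k\ge1$. The sine of its angle with $\beta$ is then at least $b\sqrt k$, so it lies in $[\rho,2\rho)$ for some $\rho=2^jb\sqrt k$ with $j\ge0$.

The unit vectors supported in $T$ with sine in $[\rho,2\rho)$ lie within $3\rho$ of $\pm\beta$. They therefore contain a net of mesh $\tau/B_k$ with at most $(CB_k\rho/\tau)^s$ points. For some $\gamma$ in this net, both $X\beta$ and $X\gamma$ are within $C\tau\sqrt n$ of $\mathcal C$.

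Round their nearest points in $\mathcal C$ down to multiples of $\tau$. This shows that $(X\beta,X\gamma)$ is within $C\tau\sqrt n$ of $\tau(p,q)$, where $p,q$ are similarly ordered integer vectors with $\|p\|_1+\|q\|_1\le CB_kn/\tau$.

We count these pairs. The number of possible sums $p+q$ is at most

$$e^{CB_kn}\Big(\sum_{i\in\mathbb Z}e^{-\tau|i|}\Big)^n\le e^{CB_kn}(3/\tau)^n .$$

Given $p+q$, the vector $p$ is determined by the multiset of its entries, because it is non-decreasing along any ordering that sorts $p+q$. Since $\tau\ge1/n$, we have $\|p\|_1\le CB_kn^2$. The number of multisets is thus at most

$$e^{CB_kn}\prod_{i\ge1}(1-e^{-i/n})^{-2}\le e^{CB_kn+\pi^2n/3}.$$

By (ii), $(X\beta,X\gamma)$ has density at most $(K/\rho)^n$. A ball of radius $C\tau\sqrt n$ in $\mathbb R^{2n}$ has volume at most $(C'\tau)^{2n}$. So each net point contributes probability at most $e^{CB_kn}(\tau/\rho)^n$. Summing over the net and over $\rho$, the set $T$ contributes at most

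$$e^{CB_kn}(kb^2/\tau^2)^{-(n-s)/2}.$$

Finally, $CB_kn\le C'n+\omega k\log d$, $n-s\ge cn$ and $b/\tau\to\infty$. Summing over $T$ therefore gives the bound $\Psi$ with $m=n$.

**Part (b).** Take $n=s+\lfloor(1-\delta)s\Lambda/\log\nu\rfloor$, which is at least $(1-\delta)n^*$ for large $s$. Put $k=s-1$ and $\sigma_0=\sigma$. Draw $T$ uniformly from the $k$-subsets of $\{2,\dots,d\}$, draw $\beta_T$ uniformly from $[b,2b]^k$, and set $\beta_1=(1-\|\beta_T\|^2)^{1/2}$. This prior is supported in $\Theta$, with $S=T\cup\{1\}$.

Let $\bar y=y^*+\xi/n$, where $\xi\sim N(0,I_n)$ is independent of everything else. Let $\bar R$ be its rank vector and let $X_1$ be the first column of $X$. For a constant $M\ge1$, consider the event $E$ on which

$$\|R-\bar R\|_1\le Mn,\qquad\|\varepsilon\|^2+\|X_1\|^2\le Mn,\qquad\|\bar y-X_1\|^2\le Mnt^2,\qquad\det(X_S'X_S)\ge e^{-Ms}s!\,.$$

We claim that $\Pr(E^c)\le C/M$. Given $\beta$, the difference $y_1^*-y_2^*$ has density at most $K$. A given pair is therefore ordered differently by $y^*$ and $\bar y$ with probability at most $C/n$, so $\|R-\bar R\|_1$ has mean at most $Cn$. By (ii) and (B1), $\|\bar y-X_1\|^2$ has mean at most $Cnt^2$. Markov's inequality handles the first three conditions.

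For the fourth, $\det(X_S'X_S)\ge\prod_{j=1}^sD_j^2$, where $D_j$ is the distance from row $s-j+1$ of $X_S$ to the span of the earlier rows. Given those rows, $D_j^2$ is a sum of squares of at least $j$ orthonormal coordinates. If $D_j\le x\sqrt j$, then at least half of any fixed $j$ of them are at most $\sqrt2\,x$ in absolute value. By (ii) and Markov's inequality this has probability at most $6Kx$. So $\log_+(j/D_j^2)$ has bounded mean, and the claim follows.

From now on constants may also depend on $M$. Fix any randomization used by the procedure, and form the list

$$\mathcal L(X,\bar y)=\{\hat S(X,r):\ \|r-\bar R\|_1\le Mn\}.$$

It has at most $(3e^M)^n$ members. If $\hat S=S$ and $E$ occurs, then $S\in\mathcal L(X,\bar y)$.

Because $F$ has a bounded density, the law of $\varepsilon$ restricted to $\{\|\varepsilon\|^2\le Mn\}$ is at most $C^n$ times the standard normal law. Let $\Pi$ project onto the orthogonal complement of $X_1$. Given $X$ and $T$, the density of $\bar y$ restricted to $E$ is then at most

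$$C^n\tau^{-n}b^{-k}\int_{\mathbb R^k}\exp\Big\{-\frac{\|\Pi(\bar y-X_T\gamma)\|^2}{2\tau^2}\Big\}d\gamma\le\frac{C^n\tau^{k-n}b^{-k}}{\det(X_T'\Pi X_T)^{1/2}}\le C^n\tau^{k-n}t^{-k}.$$

The last step uses $\det(X_T'\Pi X_T)=\det(X_S'X_S)/\|X_1\|^2$.

On $E$, the vector $\bar y$ lies in a ball of volume at most $(Ct)^n$ that does not depend on $T$. Integrate over this ball, and sum at each point over the members of the list. This gives

$$\Pr(\hat S=S,\,E)\le C^n(t/\tau)^{n-k}\Big/\binom{d-1}{k}\le\exp\{O(n)+(1-\delta)s\Lambda+\log\nu-(s-1)\Lambda\}.$$

The bound tends to zero, because $n=o(s\Lambda)$ and $\log\nu\le\log\ell=o(s\Lambda)$. Letting $M\to\infty$ proves the assertion for rank procedures.

If $\sigma\ge1/\ell$ and $y^*$ is observed, repeat the argument with $\bar y=y^*$, $\tau=\sigma$ and a list of one member. In that case $\nu\le t/\tau\le2\nu$, and the same bound results. ∎

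## Appendix C: Proof of Theorem 2.3

**Part (a).** Call $v$ *$\eta$-accurate* if it is a unit vector with at most $s$ non-zero entries and $\|v-\kappa\beta\|_\infty\le\eta$ for some $\kappa>0$. Then $|\kappa-1|\le\sqrt{2s}\,\eta$ and $\|v-\beta\|\le3\sqrt s\,\eta$. If also $\eta\le b/4$, the support of $v$ is $S$. It therefore suffices to show that $\hat\beta$ is $(Ar_n/\sqrt s)$-accurate with probability tending to one.

We use the following property of $\mathcal T$:

$$\|w-\kappa\beta\|_\infty\le\eta,\quad\kappa\ge\tfrac34,\quad\sqrt s\,\eta\le\tfrac1{12}\qquad\Longrightarrow\qquad\mathcal T(w)\text{ is }4\eta\text{-accurate}.\tag{C1}$$

Indeed, if an active entry is dropped, it is no larger than some retained inactive entry. Truncation thus at most doubles the error in the maximum norm. The truncated vector then has length at least $1/2$.

*The initial estimate.* Consider the normal linear model with $\Sigma=I$, noise level $\tau$ and a sample size of order $n\ge C\ell$. With its usual penalty level, the square-root lasso has Euclidean error at most $C'\tau\sqrt{\ell/n}$ with probability tending to one, uniformly in $\tau$ and in $s$-sparse $\beta$. This is the bound of [21], with the restricted eigenvalue condition supplied by [27]. For $C$ large, the error is at most $\tau$.

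Given such a $\check\beta$, the $j$th entry of the vector inside (4) is $\beta_j$ plus an average of independent centred sub-exponential variables of scale $O(\tau)$. By Bernstein's inequality, all these averages are $O(\tau\sqrt{\log d/n})$ with probability tending to one.

The vector (4) is unchanged when the response is rescaled. By (C1) and Theorem 2.1, it is $\eta_0$-accurate with probability tending to one.

If $\sigma\ge1/n$ and $A\ge2C_0$, then $J=0$ and we are done. So assume $\sigma<1/n$. For $C$ large, $\sqrt s\,\eta_0\le1/n$, and hence $h\le200/n$ in every round.

*The number of observations.* In round $j$ we have $\eta\ge2^{j-1}Ar_n/\sqrt s$. Therefore

$$\frac{h\log d}{\eta^2}\le200\cdot2^{-j}\Big(\frac{\ell}{Ar_n}+\frac{\sigma\ell}{A^2r_n^2}\Big)\le\frac{400\cdot2^{-j}n^2}{A}.$$

It follows that $\sum_jn_j\le n/2$ for $A$ large.

*The number of pairs.* Since $n_jh\le200$, each bin holds at least two observations with probability at least $c(n_jh)^2$. For $C_2$ large, the expected number of such bins is at least $2m_j$. Bin counts are negatively associated, so Chernoff's bound applies to these indicators [28]. Too few pairs are found with probability at most $e^{-m_j/4}\le d^{-2j}$.

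*One round.* Suppose that $v$ is $\eta$-accurate with constant $\kappa$, and condition on $v$ and on the bin labels. Put $\rho=v'\beta$ and $e=\beta/\rho-v$, so that $e\perp v$. Since $\sqrt s\,\eta\le1/n$, both $\kappa$ and $\rho$ tend to one, and $\|e\|\le2\sqrt s\,\eta$ for large $n$.

For a selected pair, let $\Delta=v'(x_i-x_k)$ and $w=(I-vv')(x_i-x_k)$. Different pairs are independent. Within a pair, $\Delta$, $w\sim N\{0,2(I-vv')\}$ and $\varepsilon_i-\varepsilon_k$ are independent. The density $p$ of $\Delta$ is symmetric and lies within a factor $e^{\pm2h}$ of $h^{-1}(1-|x|/h)_+$. Moreover,

$$\operatorname{sgn}(R_i-R_k)=\operatorname{sgn}(\Delta+V),\qquad V=e'w+\sigma_0(\varepsilon_i-\varepsilon_k)/\rho .$$

The conditional mean of this sign given $V$ has derivative $2p(V)$. Gaussian integration by parts gives

$$\tfrac h4E\{w\operatorname{sgn}(\Delta+V)\}=\mu e,\qquad\mu=hE\,p(V).$$

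Because $E|V|\le3(\sqrt s\,\eta+\sigma)=0.03h$, we have $|\mu-1|\le1/20$ for large $n$.

Let $\bar\mu$ be the average of $\mu$ over the pairs. The vector inside (5) equals

$$(1-\bar\mu)v+\bar\mu\beta/\rho+\zeta ,$$

where each entry of $\zeta$ is an average of $m_j$ independent centred sub-Gaussian variables of scale $O(h)$. For $C_1$ large, $\|\zeta\|_\infty\le\eta/20$ except with probability $2d^{1-2j}$. The displayed vector is then within $\eta/10$ of $\kappa_1\beta$ in the maximum norm, where $\kappa_1=(1-\bar\mu)\kappa+\bar\mu/\rho\to1$.

By (C1), the new $v$ is $(\eta/2)$-accurate. The failure probabilities of all rounds sum to $O(1/d)$, which proves (a).

**Part (b).** Put $k=s-1$, $t_1=b\sqrt k\le t$ and $\sigma_0=\sigma$. For $d-1\ge4k$, there is a family of at least $\exp[ck\log\{(d-1)/k\}]$ subsets of $\{2,\dots,d\}$, each of size $k$, whose pairwise symmetric differences exceed $k/2$ [29, Lemma 4.10]. By (i), the logarithm of its size is at least $c'\ell$.

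Draw $T$ uniformly from this family. Set $\beta_j=b$ for $j\in T$ and $\beta_1=(1-t_1^2)^{1/2}$. The resulting parameters lie in $\Theta$ and are more than $t/2$ apart. By Fano's inequality, it suffices to show that the mutual information $I(T;R\mid X)$ is at most a small multiple of $\ell$.

Write $y^*=Z+t_1W+\sigma\varepsilon$, where $Z=\beta_1X_1$ and $W=k^{-1/2}\sum_{j\in T}X_j$ is standard normal and independent of $Z$. With $H$ denoting entropy,

$$I(T;R\mid X)\le H(R\mid Z)-H(R\mid Z,W)=:\mathcal I .$$

We shall prove that

$$\mathcal I\le C\min\Big(\frac{nt^2}{\sigma^2},\ \frac{n^2t^2}{\sigma},\ n^2t\Big).\tag{C2}$$

If $t\le cr_n$, then $t$ is at most $3c$ times one of the three terms of $r_n$. The corresponding bound in (C2) gives $\mathcal I\le C'c\,\ell$, as required.

Suppose first that $\sigma>0$. The Gaussian logarithmic Sobolev inequality [30] states that a smooth positive function $p$ of $W$ satisfies $E(p\log p)-Ep\log Ep\le\frac12E(\|\nabla p\|^2/p)$. We use it to bound mutual information, as in [31]. Apply it to $p_r(W)=\Pr(R=r\mid Z,W)$, whose gradient is $(t_1/\sigma)E\{\varepsilon\,1(R=r)\mid Z,W\}$, and sum over $r$. This yields

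$$\mathcal I\le\frac{nt^2}{2\sigma^2}\,E\big[\{E(\varepsilon_1\mid R,Z,W)\}^2\big].\tag{C3}$$

The last expectation is at most one, which gives the first bound in (C2).

For the second bound, condition also on $y_2^*,\dots,y_n^*$. By Jensen's inequality this can only increase the expectation in (C3). The ranks now reveal only which interval between these values contains $y_1^*$. Let $B$ be the event that it is the interval containing $Z_1+t_1W_1$. Let $D$ be the distance from $Z_1+t_1W_1$ to the nearest of $y_2^*,\dots,y_n^*$, so that $B\supset\{\sigma|\varepsilon_1|<D\}$.

Take expectations over $\varepsilon_1$ alone. Since $E(\varepsilon_1;B)=-E(\varepsilon_1;B^c)$, the mean square of the conditional expectation is at most

$$E(\varepsilon_1^2;B^c)+\frac{\{E(\varepsilon_1;B^c)\}^2}{\Pr(B)}\le\frac{E(\varepsilon_1^2;B^c)}{\Pr(B)}.$$

If $D\ge\sigma$, this is at most $2E(\varepsilon_1^2;\sigma|\varepsilon_1|\ge D)$. If $D<\sigma$, the latter quantity exceeds one, so it is still an upper bound for the mean square.

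The distance $D$ is independent of $\varepsilon_1$, and $\Pr(D\le x)\le nx$. The expectation in (C3) is therefore at most $2n\sigma E|\varepsilon_1|^3\le4n\sigma$. This proves the second bound in (C2), and also the third when $\sigma\ge t$.

Finally, suppose that $0\le\sigma<t$. The ranks are determined by the pairwise comparisons. Let $H_2$ be the binary entropy function, let $\xi\sim N(0,1)$, and put $\omega=(t_1^2+\sigma^2)^{1/2}/\beta_1\le2t$. Then

$$\mathcal I\le H(R\mid Z)\le\binom n2E\,H_2\{\Phi(\xi/\omega)\}\le n^2\omega\int_{-\infty}^{\infty}H_2\{\Phi(x)\}\,dx\le Cn^2t .$$

This establishes (C2) and completes the proof. ∎
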